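\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\descr}[1]{(\![{#1}]\!)}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\eqv}{\dashv\vdash}
\renewcommand{\phi}{\varphi}

\title{A Dynamic Epistemic Logic of Categories with Fixed Points:\\
Completeness and Finite Models over Admissible Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conradie et al.\ introduced an epistemic logic of categories, interpreted on
enriched formal contexts, and proposed extending it with dynamic updates and with
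fixed points. We define a product update on enriched formal contexts which extends
the classical one, and we identify the models that it produces. On these
\emph{admissible} models, the epistemic operators are monotone but need not
preserve meets. Our language has conditional boxes, event modalities, and
arbitrarily nested least and greatest fixed points; conditions, preconditions and
the arguments of event modalities are closed formulas. Over admissible models,
consequence from finitely many premises has a complete finitary axiomatization,
has the finite model property, and is decidable. Without conditional boxes and
event modalities it is NP-complete, and it is in P when the alternation of fixed
points is bounded. Over the original models, we axiomatize the dynamic logic
without fixed points. The key step is a construction of finite countermodels,
which also shows that every finitely presented $\mu$-lattice is residually finite.
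\end{abstract}

\section{Introduction}

Agents sort objects into categories, and their categories change when they receive
information. A jury which learns that only documentaries are eligible for a prize
discards some films. It also stops using the features common to all documentaries
to tell the entries apart. Moreover, features which were independent among films
in general may be correlated among those that remain. The announcement thus changes
the members of the categories, their descriptions, and the members that the jurors
commonly recognize as typical.

In \cite{CFPPTW17}, building on \cite{CFPPTW16}, Conradie, Frittella, Palmigiano,
Piazzai, Tzimoulis and Wijnberg gave a static logic for such situations. Its
formulas denote concepts of a formal context, and typicality is expressed by a
common knowledge operator. They proposed three continuations: a language with
general fixed points, proof calculi suited to computational questions, and a
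dynamic epistemic logic of categories. They singled out the last as the most
important. Two obstacles stand in its way. Restricting a context can destroy the
compatibility condition imposed on models in \cite{CFPPTW17}. In addition, the
logic has no negation, implication or distributivity, on which the usual reduction
axioms and the usual model constructions for the $\mu$-calculus rely.

In the present paper, we address the three questions together. We define a product
update and show that it leads from the models of \cite{CFPPTW17} to a larger class,
the admissible models, in which half of the compatibility condition survives
(Proposition~\ref{prop:update}). Over this class, we prove completeness, the finite
model property and decidability for consequence from finitely many premises
(Theorem~\ref{thm:main}). Fixed points may alternate freely, although recursion may
not pass through an update. The proof rests on a theorem about lattices: Park's
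induction rules derive exactly those consequences of finitely many inequalities
which hold in all \emph{finite} lattices with monotone operations
(Theorem~\ref{thm:lattice}). We also determine the complexity of the fragment with
ordinary boxes and fixed points (Theorem~\ref{thm:complexity}), and axiomatize the
fixed-point-free dynamic logic of the original models (Theorem~\ref{thm:comp}).

\paragraph{Structure of the paper.}
Section~\ref{sec:extant} reviews earlier work and says what we take from it.
Section~\ref{sec:logic} gives the models, the update, the language and the axioms.
Section~\ref{sec:results} states the results and applies them to typicality and
contrast. Section~\ref{sec:conclusions} lists what remains open. The proofs are in
the appendix (Section~\ref{sec:appendix}).

\section{Updates and fixed points: extant approaches}
\label{sec:extant}

\subsection{Extant approaches to updates}

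\paragraph{Product update.}
Baltag, Moss and Solecki \cite{BMS} describe an exchange of information by a finite
event model. They take its product with a Kripke model and keep the pairs which
satisfy their preconditions. Ma, Palmigiano and Sadrzadeh \cite{MPS} and Kurz and
Palmigiano \cite{KP} transferred announcements and product update to Heyting
algebras with operators. Their construction uses implication and distributivity.
We know of no earlier counterpart for enriched formal contexts.

\paragraph{Reduction axioms.}
A static language can often be made closed under updates by adding conditional
operators \cite{BEK}. Van Benthem and Ikegami \cite{BI} showed that the classical
modal $\mu$-calculus is closed under product update. We use both ideas.

\subsection{Extant approaches to fixed points}

\paragraph{Lattice-based modal logics.}
Canonicity for lattice-based fixed point logics is studied in \cite{CCPZ}. Ding et
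al.\ \cite{DMPTW} give game semantics and bisimulations for a $\mu$-calculus on
enriched formal contexts. Without fixed points, van der Berg et al.\ \cite{LEALC}
give a tableau procedure for acyclic terminologies. The last two papers impose the
full compatibility condition.

\paragraph{$\mu$-lattices and circular proofs.}
The closest technical work is Santocanale's. In \cite{San02} he constructed the
free $\mu$-lattices over posets from games, solved their word problem, and
embedded them into complete lattices. Our proof game is a version of his, extended
with monotone operations and premises. The passage from winning strategies to
inductive proofs (Lemma~\ref{lem:prover}) adapts the soundness of circular proofs
\cite{SanCirc,FS}, and we claim no novelty for its idea. Santocanale also showed
that some $\mu$-lattices have no embedding into a complete one \cite{San08}.

To our knowledge, the finite countermodels of Lemma~\ref{lem:refuter} are new, even
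without premises and operations. They combine the standard construction of a
lattice from a derivability relation (see \cite{GJ}) with counters in the style of
the signatures of Streett and Emerson \cite{SE}. The new point is that the counters
on the two sides of a sequent can be bounded simultaneously.

\paragraph{Complexity.}
Games with a disjunction of two parity conditions are NP-complete \cite{CHP}, and
Prakash \cite{Pra} deduced that simulation of parity automata is NP-hard. Our lower
bound expresses the encoding of satisfiability from \cite{CHP} by lattice terms. It
uses a finite version of the fact that monotone maps on a lattice become
polynomials in an extension \cite{Gol}.

\section{Dynamic epistemic logic of categories}
\label{sec:logic}

\paragraph{Enriched formal contexts.}
A \emph{formal context} $(A,X,I)$ consists of a set $A$ of objects, a set $X$ of
features, and a relation $I\subseteq A\times X$ \cite{GW}. The sets may be empty.
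For $B\subseteq A$ and $Y\subseteq X$, let $B^\uparrow$ be the set of features
shared by all objects in $B$, and $Y^\downarrow$ the set of objects with all
features in $Y$. Sets of the form $Y^\downarrow$ are \emph{extents}, and sets of the
form $B^\uparrow$ are \emph{intents}. We identify a concept with its extent $B$, and
call $B^\uparrow$ its \emph{description}. Extents form a complete lattice, the
\emph{concept lattice}. Meets are intersections, and the description of a join is
the intersection of the descriptions.

Fix a finite set $\Ag$ of agents and a countably infinite set of atoms. Consider
structures $\M=(A,X,I,(R_i)_{i\in\Ag},V)$ in which $V$ assigns an extent to each
atom and $R_i\subseteq A\times X$. We read $aR_ix$ as ``agent $i$ attributes $x$ to
$a$'', and put $R_i^\downarrow[x]=\{a\mid aR_ix\}$ and
$R_i^\uparrow[a]=\{x\mid aR_ix\}$. A feature is \emph{trivial} if every object has
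it.

\begin{definition}
$\M$ is an \emph{admissible model} if, for each agent $i$,
\begin{itemize}
\item[\rm(M1)] $R_i^\downarrow[x]$ is an extent for every feature $x$;
\item[\rm(M2)] $R_i^\downarrow[x]=A$ for every trivial feature $x$.
\end{itemize}
It is \emph{compositional} if, in addition,
\begin{itemize}
\item[\rm(M3)] $R_i^\uparrow[a]$ is an intent for every object $a$.
\end{itemize}
It is \emph{finite} if $A$ and $X$ are finite.
\end{definition}

Every intent contains the trivial features, so (M3) implies (M2). Hence the
compositional models are exactly those of \cite{CFPPTW17}. Condition (M1) ensures
that modal formulas denote concepts. Condition (M3) is a form of omniscience: the
features which an agent attributes to an object are closed under all the
implications between features which hold in the context.

\paragraph{Language and intended meaning.}
Formulas are given by
\[
\phi::=p\mid Z\mid\bot\mid\top\mid\phi\wedge\phi\mid\phi\vee\phi\mid
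\Box_i^\Delta\phi\mid\mu Z.\phi\mid\nu Z.\phi\mid\ev{E,k}\sigma .
\]
Here $p$ is an atom and $Z$ a variable. A \emph{sentence} is a formula without free
variables; $\sigma$ is a sentence and $\Delta$ a finite set of sentences. The
\emph{event model} $E=(K,(\to_i)_{i\in\Ag},\pre)$ consists of a finite set $K$ of
events with $k\in K$, binary relations $\to_i$ on $K$, and a sentence $\pre(l)$,
the \emph{precondition}, for each $l\in K$. We identify formulas up to renaming of
bound variables. A formula is \emph{static} if it contains no event modality, and
\emph{plain} if moreover all its superscripts $\Delta$ are empty.

We write $\Box_i$ for $\Box_i^\varnothing$. As in \cite{CFPPTW17}, $\Box_i\phi$ is
the category $\phi$ according to $i$. The \emph{conditional box}
$\Box_i^\Delta\phi$ is the category $\phi$ according to $i$ when the features of the
categories in $\Delta$ are taken for granted. The formula $\ev{E,k}\sigma$ collects
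the objects which survive the event $k$ and then belong to $\sigma$. The
\emph{announcement} of $\alpha$ is the event model with a single event, related to
itself for all agents, with precondition $\alpha$. We write its modality as
$\ev{\alpha}$.

\paragraph{Interpretation and update.}
Given an admissible model and an assignment of extents to variables, each formula
$\phi$ denotes an extent $\val{\phi}$, with description
$\descr{\phi}=\val{\phi}^\uparrow$. Atoms are interpreted by $V$, the propositional
connectives by the operations of the concept lattice, and $\mu,\nu$ by least and
greatest fixed points in that lattice. The remaining clauses are
\begin{align*}
\val{\Box_i^\Delta\phi}&=\{a\mid aR_ix\text{ for all }
 x\in\descr{\phi}\setminus\textstyle\bigcup_{\delta\in\Delta}\descr{\delta}\},\\
\val{\ev{E,k}\sigma}&=\{a\mid (a,k)\in\val{\sigma}_{\M\otimes E}\}.
\end{align*}
The first set is an extent by (M1), and it is monotone in $\val{\phi}$. For
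$\Delta=\varnothing$ this is the clause of \cite{CFPPTW17}.

\begin{definition}
The \emph{update} $\M\otimes E=(A',X',I',(R'_i)_{i\in\Ag},V')$ is given by
\begin{gather*}
A'=\{(a,k)\mid a\in\val{\pre(k)}\},\qquad
X'=\{(x,k)\mid x\in X\setminus\descr{\pre(k)}\},\\
(a,k)\,I'\,(x,l)\iff k\neq l\text{ or }aIx,\qquad
(a,k)\,R'_i\,(x,l)\iff k\not\to_i l\text{ or }aR_ix,
\end{gather*}
and $V'(p)=\{(a,k)\in A'\mid a\in V(p)\}$.
\end{definition}

Thus announcing $\alpha$ deletes the objects outside $\alpha$ and the features
shared by all those inside. Lemma~\ref{lem:update} shows that the interpretation is
well defined. A \emph{sequent} $\phi\vdash\psi$ is a pair of sentences, and it
\emph{holds} in $\M$ if $\val{\phi}\subseteq\val{\psi}$.

A Kripke model on a set $W$ becomes a compositional model by taking $A=X=W$, letting
$I$ be inequality, and letting $R_i$ be the complement of the accessibility
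relation (cf.\ \cite{Rough}). Descriptions are then complements, and
$\Box_i^\Delta\phi$ is the classical $\Box_i(\bigwedge\Delta\to\phi)$. In the
update, $X'=A'$, the relation $I'$ is inequality, and $R'_i$ is the complement of
the product relation. So we recover exactly the update of \cite{BMS}.

\paragraph{Reduction.}
Let $E$ have static preconditions. For a static formula $\phi$ and $k\in K$, define
a static formula $\phi^k$ as follows, using new variables $Z_k$ for each variable
$Z$:
\begin{gather*}
p^k=\pre(k)\wedge p,\qquad Z^k=\pre(k)\wedge Z_k,\qquad
\top^k=\pre(k),\qquad \bot^k=\bot,\\
(\phi\wedge\psi)^k=\phi^k\wedge\psi^k,\qquad (\phi\vee\psi)^k=\phi^k\vee\psi^k,\\
(\Box_i^\Delta\phi)^k=\pre(k)\wedge\bigwedge_{k\to_i l}
 \Box_i^{\{\pre(l)\}\cup\{\delta^l\mid\delta\in\Delta\}}\phi^l .
\end{gather*}
Finally, $(\mu Z.\phi)^k$ and $(\nu Z.\phi)^k$ are the $k$-th components of the least
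and the greatest solution of the system $(Z_l=\phi^l)_{l\in K}$. They are written
as formulas by eliminating one unknown at a time (Beki\'c's principle, see
\cite{AN}).

\paragraph{Axioms.}
The logic $\mathbf{D}$ has the lattice axioms
\[
\phi\vdash\phi,\quad \bot\vdash\phi,\quad\phi\vdash\top,\quad
\phi_j\vdash\phi_1\vee\phi_2,\quad\phi_1\wedge\phi_2\vdash\phi_j\quad(j=1,2),
\]
the fixed point axioms $\phi(\mu Z.\phi)\vdash\mu Z.\phi$ and
$\nu Z.\phi\vdash\phi(\nu Z.\phi)$, where $\phi(\chi)$ is the result of substituting
$\chi$ for $Z$, and the rules
\begin{gather*}
\frac{\phi\vdash\chi\quad\chi\vdash\psi}{\phi\vdash\psi}\qquad
\frac{\chi\vdash\phi\quad\chi\vdash\psi}{\chi\vdash\phi\wedge\psi}\qquad
\frac{\phi\vdash\chi\quad\psi\vdash\chi}{\phi\vee\psi\vdash\chi}\qquad
\frac{\phi\vdash\psi}{\Box_i^\Delta\phi\vdash\Box_i^\Delta\psi}\\[4pt]
\frac{\phi(\chi)\vdash\chi}{\mu Z.\phi\vdash\chi}\qquad
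\frac{\chi\vdash\phi(\chi)}{\chi\vdash\nu Z.\phi}.
\end{gather*}
The last two are \emph{Park's rules}, as used by Kozen \cite{Koz}. There are three
further axiom schemes, in which $\eqv$ abbreviates two sequents:
\begin{align*}
&\top\vdash\Box_i^\Delta\delta\qquad\text{for }\delta\in\Delta\cup\{\top\},\tag{N}\\
&\Box_i^\Delta\phi\eqv\Box_i^{\Delta\cup\{\delta\}}\phi\wedge
 \Box_i^\Delta(\phi\vee\delta),\tag{S}\\
&\chi\eqv\chi'.\tag{Red}
\end{align*}
In (Red), $\chi'$ results from $\chi$ by replacing an occurrence of
$\ev{E,k}\sigma$, with $\sigma$ and the preconditions of $E$ static, by $\sigma^k$.
The occurrence may lie anywhere, also inside a superscript or a precondition.

A derivation \emph{from} a set $H$ of sequents may use the members of $H$ as
additional axioms. They express facts about particular categories, such as a
taxonomy, so $H$ is not closed under substitution.

\section{Main results and core concepts}
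\label{sec:results}

\subsection{Main results}

\paragraph{The models produced by updates.}
Announcements do not preserve (M3). For example, let $X=\{x,y,z,t\}$, and let the
objects be all subsets of $X$ except $\{x,y,t\}$, each having its elements as
features. An agent attributes all features to the object $X$, and exactly $x,y$ to
every other object. This model is compositional. Let $p,p',q$ denote
$\{x\}^\downarrow,\{y\}^\downarrow,\{t\}^\downarrow$. After $q$ is announced, $x$ and
$y$ together imply $z$, and the agent's attributions do not respect this new
regularity. Every remaining object belongs to $\Box p\wedge\Box p'$, but only $X$
belongs to $\Box(p\wedge p')$. The next proposition shows that updates force us to
consider all admissible models.

\begin{proposition}
\label{prop:update}
Every update of an admissible model is admissible and has no trivial features.
Conversely, let $\M$ be admissible without trivial features, and let $q$ be an atom.
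Apart from the value of $q$, the model $\M$ is isomorphic to the result of
announcing $q$ in a compositional model, which can be taken finite if $\M$ is.
\end{proposition}

\paragraph{Completeness and finite models.}
Our main result is the following.

\begin{theorem}
\label{thm:main}
For a finite set $H$ of sequents and a sequent $\phi\vdash\psi$, the following are
equivalent:
\begin{enumerate}
\item $\phi\vdash\psi$ is derivable from $H$ in $\mathbf{D}$;
\item $\phi\vdash\psi$ holds in every admissible model of $H$;
\item $\phi\vdash\psi$ holds in every finite admissible model of $H$.
\end{enumerate}
It is decidable whether these conditions hold.
\end{theorem}

So $\mathbf{D}$ describes exactly what holds after an announcement in the models of
\cite{CFPPTW17}.

\begin{corollary}
\label{cor:announce}
Let $H$ be finite, and let the atom $q$ not occur in $H,\phi,\psi$. Then
$\phi\vdash\psi$ is derivable from $H$ in $\mathbf{D}$ iff
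$\ev{q}\phi\vdash\ev{q}\psi$ holds in every compositional model of
$\{\ev{q}\alpha\vdash\ev{q}\beta\mid(\alpha\vdash\beta)\in H\}$, iff it holds in
every finite such model.
\end{corollary}

\paragraph{The underlying theorem on lattices.}
Let $\Omega$ be a set of operation symbols of finite arities, possibly including
constants. \emph{$\Omega$-terms} are built from variables with
$\bot,\top,\wedge,\vee,\mu,\nu$ and the symbols of $\Omega$. An
\emph{$\Omega$-lattice} is a complete lattice with an order-preserving operation for
each symbol. The \emph{Park calculus} $\mathbf{P}$ derives sequents of closed
$\Omega$-terms. It has the lattice and fixed point axioms and rules above, and for
each $f\in\Omega$ the rule which infers
$f(\phi_1,\dots,\phi_r)\vdash f(\psi_1,\dots,\psi_r)$ from all $\phi_j\vdash\psi_j$.

\begin{theorem}
\label{thm:lattice}
Let $H$ be a finite set of sequents of closed $\Omega$-terms. A sequent is derivable
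from $H$ in $\mathbf{P}$ iff it holds in every $\Omega$-lattice satisfying $H$, iff
it holds in every finite $\Omega$-lattice satisfying $H$.
\end{theorem}

A \emph{$\mu$-lattice} \cite{San02} is a bounded lattice, not necessarily complete,
in which the terms over $\Omega=\varnothing$ are interpreted as operations, with
$\mu$ and $\nu$ denoting least prefixed and greatest postfixed points. Homomorphisms
preserve all these operations.

\begin{corollary}
\label{cor:rf}
Every finitely presented $\mu$-lattice is residually finite: distinct elements are
separated by a homomorphism to a finite lattice.
\end{corollary}

\paragraph{Complexity.}
The \emph{alternation depth} of a plain formula is the largest number of changes
between $\mu$ and $\nu$ along a branch of its syntax tree.

\begin{theorem}
\label{thm:complexity}
Over admissible models, consequence of a plain sequent from finitely many plain
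premises is NP-complete. For each fixed bound on the alternation depth it is in P.
NP-hardness holds without premises and modalities, so the word problem for free
$\mu$-lattices, with no bound on the number of generators, is NP-complete.
\end{theorem}

\paragraph{Compositional initial models.}
Let $\mathbf{D}^c$ be the fixed-point-free part of $\mathbf{D}$, extended with the
axiom of \cite{CFPPTW17}
\[
\Box_i\phi\wedge\Box_i\psi\vdash\Box_i(\phi\wedge\psi).\tag{K}
\]

\begin{theorem}
\label{thm:comp}
In the language without fixed points, and for any set $H$ of sequents, a sequent is
derivable from $H$ in $\mathbf{D}^c$ iff it holds in every compositional model of
$H$.
\end{theorem}

The finite model property in Theorem~\ref{thm:main} does not transfer to
compositional models.

\begin{proposition}
\label{prop:nofmp}
The sequent
$(\mu Z.\Box_iZ)\wedge\nu Z.(p\wedge\Box_iZ)\vdash\mu Z.(p\wedge\Box_iZ)$ holds in
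all finite compositional models and fails in an infinite one.
\end{proposition}

\subsection{Core concepts}

\paragraph{Typicality.}
Put $C(\phi)=\nu Z.\bigwedge_{i\in\Ag}(\Box_i\phi\wedge\Box_iZ)$, with $Z$ fresh. On
compositional models this is the common knowledge operator of \cite{CFPPTW17}, by
Proposition~2 of that paper. There the members of $C(\phi)$ are taken to be the
typical members of $\phi$. Accordingly, $\ev{E,k}C(\phi)$ collects the objects which
are typical of $\phi$ after the event $k$. The sequent
$\pre(k)\wedge C(\phi)\vdash\ev{E,k}C(\phi)$ says that the surviving typical members
remain typical.

\paragraph{Distance and contrast.}
In \cite{CFPPTW17}, maximal contrast of $\phi$ is expressed by $\phi\vdash C(\phi)$,
and comparisons of distance and of contrast are also expressed by sequents. Over
admissible models, Theorem~\ref{thm:complexity} decides in polynomial time whether
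such a statement follows from a finite taxonomy in the language of $\Box_i$ and
$C$, with $C$ written out as above. Theorem~\ref{thm:main} decides the
corresponding questions about the effect of an event, such as
$\ev{E,k}\phi\vdash\ev{E,k}C(\phi)$. When the answer is negative, a finite database
witnesses it.

\section{Conclusions and further directions}
\label{sec:conclusions}

Updates cost the agents one form of omniscience, expressed by (M3) and (K). On the
resulting class of models, the dynamic logic of categories with fixed points is
complete, decidable and determined by finite models. We leave the following
questions open.

\paragraph{Common knowledge on compositional models.}
Theorem~\ref{thm:comp} excludes fixed points, and Corollary~\ref{cor:announce} treats
them only after an announcement. We have not axiomatized arbitrary combinations of
$C$ and event modalities over compositional initial models.

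\paragraph{Knowledge and iteration.}
As in the basic logic of \cite{CFPPTW17}, we assume neither factivity nor
introspection. Also, our fixed points do not iterate updates. Both extensions need
further arguments.

\paragraph{Complexity of the full language.}
Eliminating event modalities and conditional boxes is not a polynomial translation,
and we have not determined the exact complexity of the full logic.

\appendix
\section{Soundness, completeness and complexity}
\label{sec:appendix}

Sections~\ref{ssec:updates} and~\ref{ssec:sound} treat updates and soundness.
Sections~\ref{ssec:game}--\ref{ssec:refuter} prove Theorem~\ref{thm:lattice}, from
which Section~\ref{ssec:complete} deduces Theorem~\ref{thm:main}.
Section~\ref{ssec:complexity} treats complexity, and Section~\ref{ssec:comp}
compositional models.

\subsection{The update is well defined}
\label{ssec:updates}

Fix an admissible model $\M$ and an event model $E$ whose preconditions denote
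extents $P_k=\val{\pre(k)}$. For $B\subseteq A'$, put
$B_k=\{a\mid(a,k)\in B\}\subseteq P_k$.

\begin{lemma}
\label{lem:update}
\begin{enumerate}
\item A feature $(x,l)\in X'$ belongs to $B^\uparrow$ iff $x\in(B_l)^\uparrow$.
\item $B$ is an extent of $\M\otimes E$ iff every $B_k$ is an extent of $\M$. Hence
the concept lattice of $\M\otimes E$ is the product of the principal ideals
${\downarrow}P_k$ of the concept lattice of $\M$.
\item $\M\otimes E$ is admissible and has no trivial features.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (1) is the definition of $I'$. By (1), an object $(a,k)\in A'$ lies in
$B^{\uparrow\downarrow}$ iff $a$ has all features in
$(B_k)^\uparrow\setminus P_k^\uparrow$. Since $a\in P_k$, this means that
$a\in(B_k)^{\uparrow\downarrow}$. As $(B_k)^{\uparrow\downarrow}\subseteq P_k$,
closures are computed componentwise, which gives (2). The $k$-th component of
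$(R'_i)^\downarrow[(x,l)]$ is $P_k\cap R_i^\downarrow[x]$ if $k\to_il$, and $P_k$
otherwise. The $k$-th component of $V'(p)$ is $P_k\cap V(p)$. These are extents.
Finally, (1) with $B=A'$ shows that no feature is trivial.
\end{proof}

By induction on formulas, simultaneously for all admissible models, every formula
denotes an extent and is monotone in its free variables. Here and below, the size
of a formula includes its superscripts and preconditions.

\begin{lemma}
\label{lem:reduction}
If the sentence $\sigma$ and the preconditions of $E$ are static, then
$\val{\ev{E,k}\sigma}=\val{\sigma^k}$.
\end{lemma}

\begin{proof}
For an assignment $e$ in $\M$, let $e'$ be the assignment in $\M\otimes E$ such that
$e'(Z)$ has components $P_k\cap e(Z_k)$. We show by induction on static $\phi$ that
the $k$-th component of the value of $\phi$ under $e'$ is the value of $\phi^k$ under
$e$. Atoms, variables and propositional connectives are covered by
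Lemma~\ref{lem:update}(2).

By Lemma~\ref{lem:update}(1) and the induction hypothesis, $(a,k)$ belongs to
$\Box_i^\Delta\phi$ iff $a\in P_k$ and, whenever $k\to_il$, we have $aR_ix$ for each
$x\in\descr{\phi^l}$ which lies neither in $\descr{\pre(l)}$ nor in any
$\descr{\delta^l}$ with $\delta\in\Delta$. This is the meaning of
$(\Box_i^\Delta\phi)^k$.

For a binder with variable $Z$ and body $\phi$, let $G$ be the map defined by $\phi$
on $\prod_k{\downarrow}P_k$. By the induction hypothesis, the system
$(Z_l=\phi^l)_l$ defines the map $F((d_k)_k)=G((P_k\cap d_k)_k)$ on $K$-tuples of
extents. The values of $F$ lie in $\prod_k{\downarrow}P_k$, where $F$ agrees with
$G$. So $F$ and $G$ have the same fixed points.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:update}]
The first statement is Lemma~\ref{lem:update}(3). For the second, add to $\M$ a
feature $z$, possessed by exactly the old objects. For each $y\in X\cup\{z\}$, add an
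object $o_y$ whose set of features is $X\setminus\{y\}$. Every $Y\subseteq X$ is now
an intent, since it is the set of features common to the $o_y$ with $y\notin Y$. An
old extent $Y^\downarrow$ is the new extent $(Y\cup\{z\})^\downarrow$.

Keep the sets $R_i^\downarrow[x]$ for $x\in X$, and let $R_i^\downarrow[z]$ be the
least old extent $B_0$. Then (M1) holds. An object $a\in B_0$ lies in all old
extents, so $R_i^\uparrow[a]=X\cup\{z\}$. For every other object,
$R_i^\uparrow[a]\subseteq X$. So (M3) holds. Interpret $q$ as
$A=\{z\}^\downarrow$ and the other atoms as before. Announcing $q$ deletes the new
objects and, since $\M$ has no trivial features, only the feature $z$.
\end{proof}

\subsection{Soundness}
\label{ssec:sound}

\begin{lemma}
\label{lem:sound}
The sequents derivable from $H$ in $\mathbf{P}$, in $\mathbf{D}$ and in
$\mathbf{D}^c$ hold in all $\Omega$-lattices, all admissible models and all
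compositional models satisfying $H$, respectively.
\end{lemma}

\begin{proof}
The axioms and rules of $\mathbf{P}$ are sound in each complete lattice with
monotone operations, by the Knaster--Tarski theorem. Axiom (N) holds by definition
for $\delta\in\Delta$, and by (M2) for $\delta=\top$. Axiom (S) splits the features
in the clause for $\Box_i^\Delta\phi$ into those outside and those inside
$\descr{\delta}$, since $\descr{\phi\vee\delta}=\descr{\phi}\cap\descr{\delta}$.
Axiom (Red) replaces a sentence by one with the same value in every admissible
model (Lemma~\ref{lem:reduction}). Under (M3), the inclusion
$\descr{\phi}\subseteq R_i^\uparrow[a]$ is equivalent to
$(R_i^\uparrow[a])^\downarrow\subseteq\val{\phi}$, which gives (K).
\end{proof}

We use two standard derived facts. First, substitution is monotone: if
$\theta_j\vdash\theta'_j$ is derivable for all $j$, then so is
$\chi(\theta_1,\dots,\theta_r)\vdash\chi(\theta'_1,\dots,\theta'_r)$. This follows by
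induction on $\chi$. For the binder step, suppose that $\alpha(\theta)\vdash
\beta(\theta)$ is derivable for all closed $\theta$. Then
$\alpha(\mu Z.\beta)\vdash\beta(\mu Z.\beta)\vdash\mu Z.\beta$, so
$\mu Z.\alpha\vdash\mu Z.\beta$ by Park's rule; the case of $\nu$ is dual. Second,
$\mu Z.\chi\eqv\chi(\mu Z.\chi)$, because $\chi(\mu Z.\chi)$ is a prefixed point by
monotonicity. Dually, $\nu Z.\chi\eqv\chi(\nu Z.\chi)$.

\subsection{The proof game}
\label{ssec:game}

Fix a finite set $H$ and a sequent $\phi\vdash\psi$, all made of closed
$\Omega$-terms. Replacing a side $\theta$ by $\theta\wedge\theta$ if necessary, we
assume that no side of these sequents begins with a binder. Take disjoint syntax
trees for all the sides, with a different variable for each binder node. Let $N$ be
the set of nodes. We name each root by its term.

The \emph{successors} $u_1,u_2,\dots$ of a node $u$ are its children, except that a
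variable occurrence has its binder as its only successor. For a binder $b$, let
$S_b$ be the subtree at $b$, including $b$. No root lies in any $S_b$. A successor
edge can enter $S_b$ from outside only at $b$.

The rules of the game have a pair $(u,v)\in N\times N$ as conclusion. We call $u$
the \emph{left node} and $v$ the \emph{right node}.
\begin{center}
\begin{tabular}{lll}
& Condition & Premises\\\hline
& $u$ is $\bot$, or $v$ is $\top$ & none\\
& $u$ is a join & $(u_1,v)$ and $(u_2,v)$\\
& $v$ is a meet & $(u,v_1)$ and $(u,v_2)$\\
& $u$ is a meet, $j\in\{1,2\}$ & $(u_j,v)$\\
& $v$ is a join, $j\in\{1,2\}$ & $(u,v_j)$\\
& $u$ is a binder or a variable & $(u_1,v)$\\
& $v$ is a binder or a variable & $(u,v_1)$\\
(Mon) & $u$ and $v$ carry the same $r$-ary $f\in\Omega$ &
 $(u_1,v_1),\dots,(u_r,v_r)$\\
(Hyp) & $s,t$ are the roots of a member $s\vdash t$ of $H$ & $(u,s)$ and $(t,v)$
\end{tabular}
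\end{center}
The rule which passes from a binder $b$ to its successor \emph{unfolds} $b$, on the
left or on the right.

A play starts at $(\phi,\psi)$. In each round, Prover chooses a rule instance with
the current pair as conclusion, and Refuter chooses one of its premises. A player
who cannot move loses. Prover wins an infinite play iff at least one of the
following holds.
\begin{itemize}
\item[(L)] Some $\mu$-binder $b$ is unfolded on the left infinitely often, and the
left node eventually stays in $S_b$.
\item[(R)] Some $\nu$-binder $b$ is unfolded on the right infinitely often, and the
right node eventually stays in $S_b$.
\end{itemize}

The pairs and rule instances form a finite graph of polynomial size. Prover's
objective is a \emph{Rabin condition}: a disjunction of conditions of the form
``this set of vertices is visited infinitely often and that one finitely often''. We
use the following facts about Rabin games on finite graphs.
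\begin{itemize}
\item[(G1)] Either the player with the Rabin objective has a winning strategy which
depends only on the current vertex, or the opponent has a winning strategy computed
by a finite automaton reading the play \cite{BL,EJ,Zie}.
\item[(G2)] Deciding whether the player with the Rabin objective wins is in NP, and
it is in P for any fixed number of disjuncts \cite{EJ}.
\end{itemize}

\subsection{From Prover's strategies to derivations}
\label{ssec:prover}

\begin{lemma}
\label{lem:prover}
If Prover wins, then $\phi\vdash\psi$ is derivable from $H$ in $\mathbf{P}$.
\end{lemma}

\begin{proof}
By (G1), take a winning strategy which chooses one rule instance at each pair. Let
$D$ be the graph of the pairs reachable under it, with an edge from each pair to
each premise of its rule. Every infinite path in $D$ satisfies (L) or (R).

A \emph{reading} is a map $\lambda$ from $N$ to closed terms, together with a set of
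\emph{frozen} binders, subject to the following condition. If $u$ is not frozen,
then $\lambda(u)$ is the term at $u$ with each free variable replaced by the
$\lambda$-value of its binder. The values at frozen binders are arbitrary, and they
determine $\lambda$ by recursion from the roots. Every reading gives a root its own
term, and gives a variable occurrence the value of its binder.

Two readings $(\lambda,\rho)$ \emph{fit} a set $W\subseteq D$ if the following holds.
For each binder $b$ frozen in $\lambda$, all left nodes of pairs in $W$ lie in
$S_b$, and the rule of no pair in $W$ unfolds $b$ on the left. The same is required
of $\rho$ on the right. Readings which fit $W$ fit its subsets. A pair $(u,v)$ is
\emph{$(\lambda,\rho)$-good} if $\lambda(u)\vdash\rho(v)$ is derivable from $H$. An
\emph{exit} of $W$ is a pair outside $W$ which is a premise of a pair in $W$.

\medskip\noindent
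\emph{Claim. If $(\lambda,\rho)$ fit $W$ and all exits of $W$ are
$(\lambda,\rho)$-good, then so are all pairs in $W$.}
\medskip

The lemma is the case $W=D$ with nothing frozen. We prove the claim by induction on
$|W|$, for all readings simultaneously. Let $W$ be nonempty.

If $W$ is not strongly connected, it has a nonempty proper subset $W_0$ with no edge
to $W\setminus W_0$. Apply the induction hypothesis first to $W_0$ and then to
$W\setminus W_0$.

Suppose that $W$ is a single pair $(u,v)$ without a loop, so that all its premises
are good. Since the readings fit $W$, no child of $u$ is frozen in $\lambda$, and $u$
is not frozen if it is being unfolded. The same holds for $v$ and $\rho$. So the
rule at $(u,v)$ becomes a derived rule of $\mathbf{P}$ under the readings. For an
unfolding we use the fixed point equivalences. For (Hyp) we use
$\lambda(u)\vdash s\vdash t\vdash\rho(v)$.

In the remaining case, some infinite path inside $W$ visits each pair of $W$
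infinitely often. By symmetry, assume that it satisfies (L), with binder $b$. Then
all left nodes of $W$ lie in $S_b$, and the set $Y$ of pairs of $W$ whose rule
unfolds $b$ on the left is nonempty. Hence every binder frozen in $\lambda$ is a
proper ancestor of $b$. We may therefore write $\lambda(b)=\mu Z.\chi$, and then
$\lambda(b_1)=\chi(\lambda(b))$ for the successor $b_1$ of $b$. Put
\[
\theta=\lambda(b)\wedge\bigwedge\{\rho(v)\mid(b,v)\in Y\},
\]
and obtain $\lambda'$ from $\lambda$ by also freezing $b$, with value $\theta$. The
two readings agree outside $S_b$, and $\lambda'(b_1)=\chi(\theta)$. Going down from
$b$, monotonicity of substitution shows that $\lambda'(u)\vdash\lambda(u)$ is
derivable for all $u$.

So the exits of $W$ are $(\lambda',\rho)$-good. The pairs in $Y$ are
$(\lambda',\rho)$-good by the choice of $\theta$. Since $(\lambda',\rho)$ fit
$W\setminus Y$, the induction hypothesis shows that the pairs in $W\setminus Y$ are
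$(\lambda',\rho)$-good as well. In particular, the premise $(b_1,v)$ of any
$(b,v)\in Y$ is $(\lambda',\rho)$-good, that is, $\chi(\theta)\vdash\rho(v)$ is
derivable. We also have $\chi(\theta)\vdash\chi(\lambda(b))\vdash\lambda(b)$. Thus
$\chi(\theta)\vdash\theta$, and Park's rule gives $\lambda(b)\vdash\theta$.

It follows that the pairs in $Y$ are $(\lambda,\rho)$-good. Applying the induction
hypothesis to $W\setminus Y$ once more, now with $(\lambda,\rho)$, completes the
proof.
\end{proof}

\subsection{From Refuter's strategies to finite countermodels}
\label{ssec:refuter}

The objects of the countermodel will be terms whose least fixed points may be
unfolded only boundedly often. They bound the values of terms from below. Dually,
the features will be terms with bounded greatest fixed points, and they bound the
values from above.

\begin{lemma}
\label{lem:refuter}
If Refuter wins, then some finite $\Omega$-lattice satisfies $H$ and refutes
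$\phi\vdash\psi$.
\end{lemma}

\begin{proof}
By (G1), take a winning strategy for Refuter computed by an automaton with $m$
states. Put $n=m|N|$.

\medskip\noindent\emph{Step 1: the context.}
A \emph{left state} is a pair $(u,c)$, where $u\in N$ and $c$ assigns a number in
$\{0,\dots,n\}$ to each $\mu$-binder $b$ with $u\in S_b$. It is \emph{exhausted} if
$u$ is a $\mu$-binder and $c(u)=0$. Otherwise, it has a successor $(u_j,c_j)$ for
each successor $u_j$ of $u$. For a $\mu$-binder $b$ with $u_j\in S_b$, we put
\[
c_j(b)=\begin{cases}
n&\text{if }u\notin S_b,\\
c(b)-1&\text{if }u=b,\\
c(b)&\text{otherwise.}
\end{cases}
\]
\emph{Right states} are defined in the same way with $\nu$-binders. A root has
exactly one left state and one right state, and we denote both by the root.

Let $A$ and $X$ be the finite sets of left and right states. Let
$I\subseteq A\times X$ be the least relation which contains all pairs with an
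exhausted component and which is closed under the rules of the game. The rules are
read with states in place of nodes, for conclusions with no exhausted component.

Let $L$ be the concept lattice of $(A,X,I)$. Put
$\gamma(a)=\{a\}^{\uparrow\downarrow}$ and $\kappa(x)=\{x\}^\downarrow$. Then
$\gamma(a)\le\kappa(x)$ iff $aIx$. Every element of $L$ is a join of values of
$\gamma$ and a meet of values of $\kappa$. For $f\in\Omega$, define the monotone
operation
\[
f^L(d_1,\dots,d_r)=\bigvee\{\gamma(a)\mid\text{the node of $a$ carries $f$, and }
\gamma(a_j)\le d_j\text{ for all }j\},
\]
where $a_1,\dots,a_r$ are the successors of $a$.

\medskip\noindent\emph{Step 2: local inequalities.}
For each left state $a$:
\begin{enumerate}
\item[(i)] if $a$ is exhausted, then $\gamma(a)=\bot$;
\item[(ii)] if its node carries $g\in\{\bot,\top,\wedge,\vee\}\cup\Omega$, then
$\gamma(a)\le g^L(\gamma(a_1),\dots,\gamma(a_r))$;
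\item[(iii)] in all other cases, $\gamma(a)\le\gamma(a_1)$.
\end{enumerate}
For $g\in\Omega$, (ii) is the definition of $g^L$. In the other cases it suffices to
show that every $\kappa(x)$ above the right-hand side is above $\gamma(a)$. This is
what the closure conditions on $I$ say; for instance, $a_1Ix$ and $a_2Ix$ imply
$aIx$ when the node is a join. The order-dual statements hold for $\kappa$ and right
states. The one case which is not symmetric is
$f^L(\kappa(x_1),\dots,\kappa(x_r))\le\kappa(x)$, where the node of $x$ carries $f$.
It holds because each $a$ in the defining join satisfies $a_jIx_j$ for all $j$, so
that $aIx$ by (Mon).

\medskip\noindent\emph{Step 3: for every root $\theta$, its value $\theta^L$
satisfies}
\begin{equation}
\gamma(\theta)\le\theta^L\le\kappa(\theta).\label{eq:sandwich}
\end{equation}
We prove the first inequality; the second is dual. Let $a=(u,c)$ be a left state.
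For a binder $b$ with $u\in S_b$, let $c|_b$ be the restriction of $c$ to the
$\mu$-binders $b'$ with $b\in S_{b'}$, so that $(b,c|_b)$ is a left state. Let $e_a$
assign $\gamma(b,c|_b)$ to the variable of each binder $b$ properly above $u$. We
show, by induction on the term at $u$ and for all $c$, that
\[
\gamma(a)\le u^L(e_a),
\]
where the right-hand side is the value of that term under $e_a$.

If $u$ is a variable with binder $b$, then $a_1=(b,c|_b)$, and we use (iii). If $u$
carries an operation, then $e_{a_j}=e_a$ for all $j$, and we use (ii), the induction
hypothesis and monotonicity.

Let $u$ be a binder with variable $Z$, and put $F(d)=u_1^L(e_a[Z\mapsto d])$. If $u$
is a $\nu$-binder, then $e_{a_1}=e_a[Z\mapsto\gamma(a)]$. So
$\gamma(a)\le\gamma(a_1)\le F(\gamma(a))$, and $\gamma(a)$ is below the greatest
fixed point of $F$. If $u$ is a $\mu$-binder, let $a^{(h)}$ be $a$ with $c(u)$
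changed to $h$. All these states have the assignment $e_a$. The successor of
$a^{(h+1)}$ has the assignment $e_a[Z\mapsto\gamma(a^{(h)})]$. Hence (i), (iii) and
the induction hypothesis give
\[
\gamma(a^{(0)})=\bot,\qquad\gamma(a^{(h+1)})\le F(\gamma(a^{(h)}))\quad(h<n).
\]
So each $\gamma(a^{(h)})$ is below the least fixed point of $F$. This proves
\eqref{eq:sandwich}.

\medskip\noindent\emph{Step 4: $L$ satisfies $H$.}
Let $s\vdash t$ belong to $H$. By (Hyp), $aIs$ and $tIx$ imply $aIx$. This says that
$\kappa(s)\le\gamma(t)$. By \eqref{eq:sandwich},
$s^L\le\kappa(s)\le\gamma(t)\le t^L$.

\medskip\noindent\emph{Step 5: $L$ refutes $\phi\vdash\psi$.}
Otherwise \eqref{eq:sandwich} gives $\gamma(\phi)\le\kappa(\psi)$, so $\phi I\psi$.
By minimality of $I$, this fact has a finite derivation from the closure conditions.
Let Prover follow this derivation from its conclusion, forgetting the counters,
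while Refuter follows the fixed winning strategy. The play cannot reach a rule
without premises, since Refuter would lose. So it reaches a pair with an exhausted
component. By symmetry, let this be a left state $(b,c)$ with $c(b)=0$.

The left node starts outside $S_b$, and it changes only by moving to a successor or
to a root. Consider the last time it entered $S_b$. At that time the counter of $b$
was set to $n$. Since then the left node has stayed in $S_b$, and $b$ has been
unfolded on the left $n$ times. The moments just before these unfoldings, together
with the final moment, are $m|N|+1$ moments with left node $b$. Two of them have the
same right node and the same state of Refuter's automaton.

Let Prover repeat the moves between these two moments forever. Refuter's strategy
then repeats its answers. In the resulting play the left node stays in $S_b$, and
$b$ is unfolded on the left infinitely often. So (L) holds, which contradicts the
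choice of the strategy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice} and Corollary~\ref{cor:rf}]
Derivable sequents hold in all $\Omega$-lattices satisfying $H$, by
Lemma~\ref{lem:sound}. If a sequent holds in all finite ones, then Refuter does not
win (Lemma~\ref{lem:refuter}). So Prover wins by (G1), and the sequent is derivable
(Lemma~\ref{lem:prover}). Note that all these conditions are thus equivalent to
Prover winning.

For the corollary, let $\Omega$ consist of the generators, as constants, and let $H$
contain both directions of each defining relation. The calculus $\mathbf{P}$ is sound
in every $\mu$-lattice. So if $\phi\not\le\psi$ in the presented $\mu$-lattice, then
$\phi\vdash\psi$ is not derivable from $H$, and it fails in a finite lattice
satisfying $H$. The values of the generators in that lattice induce the required
homomorphism.
\end{proof}

\subsection{Completeness}
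\label{ssec:complete}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:sound}, it remains to prove that (3) implies (1), and decidability.
Each use of (Red) on an innermost event modality lowers the number of event
modalities. So we may assume that $H,\phi,\psi$ are static. We shall sort features
according to the conditions they describe, and use one monotone operation for each
sort.

Let $\Theta$ be the finite set of sentences which occur as members of superscripts
in $H,\phi,\psi$, at any depth. Let $\Omega$ consist of the atoms, as constants, and
the unary symbols $\Box_i^\Gamma$ for $i\in\Ag$ and $\Gamma\subseteq\Theta$. The given
sentences and the members of $\Theta$ are $\Omega$-terms. Define a translation $*$ of
$\Omega$-terms which fixes atoms and variables, commutes with propositional
connectives and binders, and satisfies
\[
(\Box_i^\Delta\chi)^*=\bigwedge_{\Delta\subseteq\Gamma\subseteq\Theta}
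\Box_i^\Gamma\Bigl(\chi^*\vee\bigvee(\Theta\setminus\Gamma)\Bigr).
\]
The members of $\Theta\setminus\Gamma$ are left untranslated. By induction on $\chi$,
every closed substitution instance of $\chi\eqv\chi^*$ is derivable in $\mathbf{D}$.
For a box, apply (S) successively for each $\delta\in\Theta\setminus\Delta$. For a
binder, argue as at the end of Section~\ref{ssec:sound}.

Let $H'$ be the finite set of the following sequents:
\begin{itemize}
\item $\alpha^*\vdash\beta^*$, for each $\alpha\vdash\beta$ in $H$;
\item $\delta\eqv\delta^*$, for each $\delta\in\Theta$;
\item $\top\vdash\Box_i^\Gamma\delta$, for $i\in\Ag$, $\Gamma\subseteq\Theta$ and
$\delta\in\Gamma\cup\{\top\}$.
\end{itemize}
All of them are derivable from $H$ in $\mathbf{D}$. So if $\phi^*\vdash\psi^*$ is
derivable from $H'$ in $\mathbf{P}$, then (1) holds. We show that otherwise (3)
fails. Since the finite game decides which of these cases occurs, this also proves
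decidability.

By Theorem~\ref{thm:lattice}, let $L$ be a finite $\Omega$-lattice which satisfies
$H'$ and refutes $\phi^*\vdash\psi^*$. Write $g_i^\Gamma$ for the interpretation of
$\Box_i^\Gamma$ in $L$. For $x\in L$, put
$\Gamma(x)=\{\delta\in\Theta\mid\delta^L\not\le x\}$. Define a finite model by
\[
A=X=L,\qquad aIx\iff a\le x,\qquad aR_ix\iff a\le g_i^{\Gamma(x)}(x),\qquad
V(p)={\downarrow}p^L .
\]
The extents are the principal ideals ${\downarrow}d$, which we identify with the
elements $d$ of $L$. The description of $d$ is $\{x\mid d\le x\}$. Condition (M1) is
clear. The only trivial feature is $\top$, and $g_i^\Gamma(\top)=\top$ by $H'$, so
(M2) holds.

We claim that $\val{\chi}=(\chi^*)^L$ for every $\Omega$-term $\chi$, under every
assignment. We use induction on the size of $\chi$ as a formula, and only a box
$\Box_i^\Delta\chi$ needs an argument. Let $d=\val{\chi}=(\chi^*)^L$. For
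$\delta\in\Delta$, the induction hypothesis and $H'$ give
$\val{\delta}=(\delta^*)^L=\delta^L$. Therefore
\[
\val{\Box_i^\Delta\chi}=\bigwedge_{\Delta\subseteq\Gamma\subseteq\Theta}\;
\bigwedge\{g_i^\Gamma(x)\mid d\le x\text{ and }\Gamma(x)=\Gamma\}.
\]
Fix $\Gamma$, and put $x_0=d\vee\bigvee\{\delta^L\mid\delta\in\Theta\setminus\Gamma\}$.
We must show that the inner meet is $g_i^\Gamma(x_0)$. Every $x$ occurring in it is
above $x_0$, and $\Gamma(x_0)\subseteq\Gamma$. If $\Gamma(x_0)=\Gamma$, then $x_0$ is
the least such $x$, and we are done by monotonicity. Otherwise $\delta^L\le x_0$ for
some $\delta\in\Gamma$. Then no $x$ occurs, so the inner meet is $\top$. In this case
$g_i^\Gamma(x_0)\ge g_i^\Gamma(\delta^L)=\top$ by $H'$, as required.

By the claim, the model satisfies $H$ and refutes $\phi\vdash\psi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:announce}]
The sequent $\ev{q}\alpha\vdash\ev{q}\beta$ holds in a model iff $\alpha\vdash\beta$
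holds after $q$ is announced. Deleting the trivial features of an admissible model
changes neither its extents nor its updates, and by (M2) it does not change the
boxes. So the statement follows from Theorem~\ref{thm:main} and
Proposition~\ref{prop:update}.
\end{proof}

\subsection{Complexity}
\label{ssec:complexity}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
\emph{Upper bounds.}
For plain sequents we have $\Theta=\varnothing$ in Section~\ref{ssec:complete}, so
$H'$ and the game have polynomial size. Membership in NP follows from (G2).

For bounded alternation depth, define the \emph{rank} of a binder from the roots
downwards. It is the least natural number which is at least the rank of every binder
above it, and which is odd for $\mu$ and even for $\nu$. Ranks exceed the
alternation depth by at most one. Condition (L) is equivalent to the following: for
some odd $h$, binders of rank $h$ are unfolded on the left infinitely often, while
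only finitely often is a binder of smaller rank unfolded on the left or the left
node a root.

Indeed, (L) implies this condition with $h$ the rank of $b$. Conversely, under this
condition the left node eventually follows an infinite path of successor edges. Let
$b$ be a node of least depth which this path visits infinitely often. The path can
leave the subtree at $b$ only for a proper ancestor of $b$, so it eventually stays in
that subtree. Since it returns to $b$, this node is a binder. It has the least rank
among the binders unfolded infinitely often, so its rank is $h$, and (L) holds.

Condition (R) is treated dually. We obtain a Rabin condition with a bounded number
of disjuncts, and (G2) gives a polynomial algorithm.

\medskip\noindent\emph{Lower bound, with unary operations.}
Take a nonempty set of nonempty clauses over the literals $\pm1,\dots,\pm n$, and a
unary symbol $f_\ell$ for each literal $\ell$. With $Q$ ranging over the clauses,
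put
\begin{align*}
\phi&=\nu Z_{-n}.\mu Z_{n}.\cdots\nu Z_{-1}.\mu Z_{1}.\;
 \bigvee_Q\bigwedge_{\ell\in Q}f_\ell(Z_\ell),\\
\psi&=\mu Y_{n}.\nu Y_{-n}.\cdots\mu Y_{1}.\nu Y_{-1}.\;
 \bigvee_\ell f_\ell(Y_\ell).
\end{align*}
Consider the game with $H=\varnothing$. No rule without premises is available, so
Prover wins no finite play. Every cycle of successor edges passes through some
$f_\ell$, so an infinite play uses (Mon) infinitely often. Let
$\ell_1,\ell_2,\dots$ be the literals at these uses, and let $j>0$ be largest such
that $j$ or $-j$ occurs infinitely often.

On each side, the outermost binder unfolded infinitely often is the outermost one
whose literal occurs infinitely often. Hence (L) holds iff $-j$ occurs finitely
often, and (R) holds iff $j$ occurs finitely often. So Prover wins unless both $j$
and $-j$ occur infinitely often.

If the clauses are satisfiable, Prover fixes a satisfying assignment and plays as
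follows. Advance on the left until Refuter has selected a clause, choose a true
literal $\ell$ in it, advance on the right to $f_\ell(Y_\ell)$, and apply (Mon). Only
true literals occur, so Prover wins.

If the clauses are unsatisfiable, Refuter maintains an assignment and always selects
a clause which is false under it. After each use of (Mon), with literal $\ell$,
Refuter changes the value of that variable to make $\ell$ true. Each literal is
false when it is used, so the occurrences of $j$ and $-j$ alternate, and Refuter
wins. Thus $\phi\vdash\psi$ is valid iff the clauses are satisfiable.

\medskip\noindent\emph{Removing the operations.}
Obtain $\phi^\circ$ and $\psi^\circ$ by replacing each term $f_\ell(Z)$ by
\[
p\wedge(q\vee(r\wedge(s_\ell\vee Z))),
\]
with distinct atoms $p,q,r,s_\ell$. If $\phi\vdash\psi$ is valid, so is
$\phi^\circ\vdash\psi^\circ$, since these polynomials are monotone. Otherwise
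$\phi\vdash\psi$ fails in a finite $\Omega$-lattice $L$. Let $L'$ consist of the
tuples $(d,d',S,\epsilon)$, where $d,d'\in L$, $S$ is a set of literals and
$\epsilon\in\{0,1\}$, such that
\[
f_\ell(d)\le d'\text{ for all }\ell\in S,\qquad d'\le d\text{ if }\epsilon=1.
\]
In the componentwise order, $L'$ contains the top tuple and is closed under meets,
so it is a finite lattice. Put
\[
p=(\top,\bot,\varnothing,0),\quad q=(\bot,\bot,\varnothing,1),\quad
r=(\bot,\top,\varnothing,0),\quad s_\ell=(\bot,f_\ell(\bot),\{\ell\},0).
\]
The map $d\mapsto(d,\bot,\varnothing,0)$ identifies $L$ with ${\downarrow}p$. Applied
to $(d,\bot,\varnothing,0)$, the four operations of the polynomial give successively
\[
(d,f_\ell(d),\{\ell\},0),\quad(\bot,f_\ell(d),\varnothing,0),\quad
(f_\ell(d),f_\ell(d),\varnothing,1),\quad(f_\ell(d),\bot,\varnothing,0).
\]
So the polynomial agrees with $f_\ell$ on ${\downarrow}p$. The binder-free bodies of
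$\phi^\circ$ and $\psi^\circ$ take values in ${\downarrow}p$ at all arguments. Working
outwards, all fixed points of the successive bodies therefore lie in
${\downarrow}p$. So $\phi^\circ$ and $\psi^\circ$ have the same values in $L'$ as
$\phi$ and $\psi$ in $L$, and $\phi^\circ\vdash\psi^\circ$ fails in $L'$.

Finally, $L'$ is the concept lattice of $(L',L',\le)$, which is admissible with
$R_i=I$. This gives NP-hardness without premises and modalities. By
Theorem~\ref{thm:lattice}, validity of such sequents is the order of the free
$\mu$-lattice on their atoms.
\end{proof}

\subsection{Compositional models}
\label{ssec:comp}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Soundness is in Lemma~\ref{lem:sound}. By (Red), it suffices to build a compositional
model in which a static sequent holds iff it is derivable from $H$ in
$\mathbf{D}^c$. We extend the canonical model of \cite{CFPPTW17} to conditional
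boxes, and then add objects to obtain (M3).

Preorder the static fixed-point-free sentences by derivability from $H$. Let $A$ be
the set of filters and $X$ the set of ideals; both are nonempty by definition and
may be improper. Put $aIx$ iff $a\cap x\ne\varnothing$. The set
$\widehat\chi=\{a\mid\chi\in a\}$ is the extent of the principal ideal of $\chi$. Its
description is $\{x\mid\chi\in x\}$, since it contains the principal filter of
$\chi$. Hence $\chi\mapsto\widehat\chi$ preserves the lattice operations, and
$\widehat\alpha\subseteq\widehat\beta$ iff $\alpha\vdash\beta$ is derivable. Put
$V(p)=\widehat p$ and
\[
aR_ix\iff\Box_i^\Delta\chi\in a\text{ for some }\chi\in x
\text{ and some finite }\Delta\text{ disjoint from }x.
\]
The sentence $\Box_i^\Delta\chi$ increases with $\chi$, and by (S) it increases with
$\Delta$. For fixed $x$, the sentences in the display therefore form a nonempty
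directed set. Its downward closure is an ideal $y$ with
$R_i^\downarrow[x]=\{y\}^\downarrow$, so (M1) holds. A trivial feature contains
$\top$, so (M2) follows from (N).

\medskip\noindent
\emph{Claim. Let $a\in A$ and $x_0\in X$, and suppose that
$\Box_i^{\Delta_0}\chi\notin a$ for all $\chi\in x_0$. Then there is an ideal
$x\supseteq x_0$, disjoint from $\Delta_0$, such that $aR_ix$ fails.}
\medskip

Call a pair $(P,Q)$ of sets of sentences \emph{open} if
$\Box_i^\Delta\bigvee P_0\notin a$ for all finite $P_0\subseteq P$ and
$\Delta\subseteq Q$. The pair $(x_0,\Delta_0)$ is open. By Zorn's lemma, extend it to
a maximal open pair $(P,Q)$. If some $\delta$ were outside $P\cup Q$, maximality
would give finite $P_0\subseteq P$ and $\Delta\subseteq Q$ such that $a$ contains both
$\Box_i^{\Delta\cup\{\delta\}}\bigvee P_0$ and
$\Box_i^\Delta(\bigvee P_0\vee\delta)$. By (S), this contradicts openness. By (N) and
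monotonicity, no $\delta\in Q$ lies below a finite join of members of $P$. Hence $P$
is an ideal and $Q$ is its complement. So $x=P$ proves the claim.

It follows by induction that $\val{\chi}=\widehat\chi$. For a box, if
$\Box_i^\Delta\chi\in a$ then $a\in\val{\Box_i^\Delta\chi}$ by the definition of
$R_i$. The converse is the claim, with $x_0$ the principal ideal of $\chi$ and
$\Delta_0=\Delta$.

By (N), (K) and monotonicity, $a^i=\{\chi\mid\Box_i\chi\in a\}$ is a filter. For
every extent $B$,
\begin{equation}
B^\uparrow\subseteq R_i^\uparrow[a]\iff a^i\in B.\label{eq:row}
\end{equation}
Indeed, if $a^i\in B$, then each $x\in B^\uparrow$ meets $a^i$, so $aR_ix$. If
$a^i\notin B$, some $x_0\in B^\uparrow$ is disjoint from $a^i$. The claim with
$\Delta_0=\varnothing$ gives $x\supseteq x_0$ outside $R_i^\uparrow[a]$, and this $x$
also lies in $B^\uparrow$.

Now add, for each $a\in A$ and $i\in\Ag$, an object $o_{a,i}$ whose set of features
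is $R_i^\uparrow[a]$. Put $\pi(a)=a$ and $\pi(o_{a,i})=a^i$. In the enlarged model,
let agent $j$ attribute $x$ to an object $o$ iff $\pi(o)R_jx$, and interpret $p$ as
$\pi^{-1}(V(p))$.

Let $B$ be an old extent. By \eqref{eq:row}, $\pi^{-1}(B)$ is the set of all objects
which have every feature in $B^\uparrow$. It is therefore a new extent, and since it
contains $B$, its description is exactly $B^\uparrow$. The enlarged model satisfies
(M1), because the objects to which $j$ attributes $x$ form the set
$\pi^{-1}(R_j^\downarrow[x])$. It satisfies (M3), because the features which $j$
attributes to $o$ are exactly the features of $o_{\pi(o),j}$.

The map $\pi^{-1}$ is an order embedding which preserves intersections and
descriptions. So it preserves the lattice operations and all conditional boxes.
Thus each static sentence $\chi$ has the value $\pi^{-1}(\widehat\chi)$ in the
enlarged model, which is therefore as required.
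\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nofmp}]
In a compositional model, let $d$ and $e$ be the greatest and the least fixed point
of $Z\mapsto p\wedge\Box_iZ$. Put $c_0=\bot$ and $c_{n+1}=\Box_ic_n$. Then
$c_n\wedge d\le e$ by induction on $n$, since (K) gives
\[
c_{n+1}\wedge d\le p\wedge\Box_i(c_n\wedge d)\le p\wedge\Box_ie=e.
\]
In a finite model, $\mu Z.\Box_iZ$ denotes some $c_n$, so the sequent holds.

Now let $L$ be the complete lattice of those subsets of $\mathbb{N}\cup\{\infty\}$
which are finite or contain $\infty$. The map
$g(S)=\{0\}\cup\{s+1\mid s\in S\}$, with $\infty+1=\infty$, preserves all
intersections. On the context $(L,L,\le)$, put $aR_jx$ iff $a\le g(x)$, for every
agent $j$. Each $R_j^\downarrow[x]$ is a principal ideal and each $R_j^\uparrow[a]$ is
a principal filter. So the model is compositional, and $\Box_i$ is interpreted by
$g$. Let $p$ denote $\{\infty\}$. Then $\mu Z.\Box_iZ$ denotes $\top$ and
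$\nu Z.(p\wedge\Box_iZ)$ denotes $\{\infty\}$, whereas $\mu Z.(p\wedge\Box_iZ)$
denotes $\varnothing$.
\end{proof}

\end{document}
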